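\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\degmax}{d_{\textup{max}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short proof of the limited benefit of cooperation\\ in distributed relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative localization, the nodes of a connected graph estimate their own values from a prior guess and from noisy differences measured along the edges. Rossi, Frasca and Fagnani analyzed a regularized gradient algorithm for this problem, assuming white noise, a white prior, and a step size limited by the maximum degree. They showed that its mean square error decreases monotonically, and becomes nearly optimal within a time that depends only on the accuracy, the step size and the two variances. This note proves both results, under the same assumptions, without computing the transient error. The proof combines two facts: the algorithm contracts towards its limit, and the distance still to be covered is uncorrelated with the error of the limit. We also show that the decrease is strict in all cases but one, namely a complete graph with one particular step size.
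\end{abstract}

\section{Introduction}
This note concerns a network of agents, each of which wants to learn an unknown scalar attached to it. An agent starts from a prior guess, and has noisy measurements of the differences between its value and those of its neighbors. Rossi, Frasca and Fagnani~\cite{RFF13} proposed to merge these data by gradient descent on a regularized least-squares cost. Their theorem~\cite[Theorem~3]{RFF13} states that the mean square error $H_t$ decreases to an explicit limit $H_\infty$. Its companion~\cite[Proposition~4]{RFF13} bounds the time needed to come within a factor $1+\eps$ of the limit, uniformly over the graphs that are compatible with the step size.

\subsection*{Contribution}
We give a simpler proof of these two results, under their original hypotheses (the model of Section~\ref{sect:problem} and Assumption~\ref{ass} below). The original proof derives a closed formula for $H_t$ and studies its increments one eigenvalue at a time. We split the error of the estimate $\xx[t]$ at the limit point $\xx^*$ of the algorithm:
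$$\xx[t]-\bar\xx=(\xx[t]-\xx^*)+(\xx^*-\bar\xx),$$
where $\bar\xx$ is the true vector. The first term shrinks at every step, the second does not depend on time, and a one-line computation shows that they are uncorrelated. Hence $H_t-H_\infty$ contracts by a fixed factor at every step. Monotonicity and the stopping time both come from this inequality.

The statements in~\cite{RFF13} need two small corrections, and we prove them in every case in which they are true. First, the decrease is not strict when the graph is complete and the step size takes one specific value, because the algorithm then converges in one step. Second, the bound on the stopping time is negative for very large $\eps$, and must then be replaced by zero.

\subsection*{Related Literature}
The principle that we use is classical. The error of the best linear estimator is uncorrelated with the data~\cite[Chapter~3]{KSH00}, and the resulting split of a learning curve into a minimum and an excess error is standard in adaptive filtering~\cite{Widrow76,Sayed08}. Our contribution is to notice that this principle replaces the transient analysis of~\cite{RFF13}. The instance that we need is proved below.

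The authors of~\cite{RFF13} later extended their stopping time result to weighted graphs~\cite{RFF17}; we have not examined the proofs of that extension. Monotonicity has also been studied for ridge regression with an isotropic prior. Ali, Kolter and Tibshirani~\cite{AKT19} use the Bayes optimality of the tuned ridge estimator as a benchmark for gradient flow. For a sufficiently large penalty, Lolas~\cite{Lolas20} proves monotonicity along gradient flow, and Stark and Steinberger~\cite{SS25} along gradient descent. Sonthalia, Lok and Rebrova~\cite{SLR24} treat varying step sizes. Among these results, the closest to ours is~\cite[Lemma~2.3]{SS25}, an explicit formula for the eigenvalues of the error matrix. At the optimal penalty, it displays our splitting mode by mode.

\subsection*{Paper organization}
Sections~\ref{sect:problem} and~\ref{sect:algo} recall the model and the algorithm. Section~\ref{sect:analysis} contains all the proofs, Section~\ref{sect:comparison} compares them with the earlier ones, and Section~\ref{sect:conclusion} concludes.

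\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm, $\tr$ for the trace, and $\log$ for the natural logarithm. The time $t$ is a nonnegative integer.

\section{The relative localization problem}\label{sect:problem}
Let $\G$ be a simple undirected graph with $N\ge2$ nodes, edge set $E$, degrees $d_i$ and maximum degree $\degmax$. Orient the edges arbitrarily and let $A$ be the incidence matrix: the row of an edge has $1$ at its head, $-1$ at its tail, and zeros elsewhere. The Laplacian is $L=A^\top A$.

The unknown vector is $\bar\xx\in\R^N$. The agents have a prior guess $\xx_0$ and the measurements
$$\bb=A\bar\xx+\nn.$$
The noise $\nn$ and the prior error $\zz=\bar\xx-\xx_0$ have zero mean and satisfy
\begin{equation}\label{eq:moments}
\E[\nn\nn^\top]=\sigma^2I,\qquad \E[\zz\zz^\top]=\nu^2I,\qquad \E[\nn\zz^\top]=0,
\end{equation}
with $\sigma,\nu>0$. Nothing else is assumed about their distribution.

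\section{Definition of the algorithm}\label{sect:algo}
Put $\gamma=\sigma^2/\nu^2$ and $K=L+\gamma I$. The matrix $K$ is positive definite, and the cost $\|A\xx-\bb\|^2+\gamma\|\xx-\xx_0\|^2$ is minimized by the solution $\xx^*$ of
\begin{equation}\label{eq:normal}
K\xx^*=A^\top\bb+\gamma\xx_0.
\end{equation}
The algorithm of~\cite{RFF13} is gradient descent on this cost. Given a step size $\tau>0$, it sets $Q=I-\tau K$ and iterates
\begin{equation}\label{eq:algo}
\xx[t+1]=Q\xx[t]+\tau(A^\top\bb+\gamma\xx_0),\qquad \xx[0]=\xx_0.
\end{equation}
Each step involves only exchanges between neighbors. We shall use the constants
$$\alpha=\frac1{\tau\gamma},\qquad \rho=1-\tau\gamma=1-\frac1\alpha.$$

\section{Analysis}\label{sect:analysis}
We work under the hypothesis of~\cite{RFF13}.
\begin{assumption}\label{ass}
The step size satisfies $0<\tau\le 1/(\degmax+\gamma)$, and $\G$ is connected.
\end{assumption}
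In terms of $\rho$, this gives $0<\tau\degmax\le\rho<1$.

\subsection{Stability properties}
The first ingredient is the usual contraction estimate, which is also used in~\cite{RFF13}.

\begin{proposition}[Contraction]\label{prop:contraction}
Under Assumption~\ref{ass},
$$\xx[t+1]-\xx^*=Q(\xx[t]-\xx^*)\qquad\text{and}\qquad\|Q\|\le\rho.$$
\end{proposition}
\begin{proof}
By~\eqref{eq:normal}, $\xx^*$ is a fixed point of~\eqref{eq:algo}, which gives the identity. For every $\vv\in\R^N$,
$$0\le\tau\,\vv^\top L\vv=\tau\sum_{\{i,j\}\in E}(v_i-v_j)^2\le2\tau\degmax\|\vv\|^2\le2\rho\|\vv\|^2.$$
Hence the symmetric matrix $Q=\rho I-\tau L$ has norm at most $\rho$.
\end{proof}

\subsection{Transient mean-square performance}
The quantity of interest is
$$H_t=\frac1N\E\|\xx[t]-\bar\xx\|^2.$$
The second ingredient says that $H_t$ differs by a constant from the mean square distance to $\xx^*$.

\begin{proposition}[Orthogonal splitting]\label{prop:split}
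For every $t$,
$$H_t=\frac{\sigma^2}N\tr K^{-1}+\frac1N\E\|\xx[t]-\xx^*\|^2.$$
\end{proposition}
\begin{proof}
Let $\yy=A\zz+\nn$ and $\uu=A^\top\nn-\gamma\zz$. Subtracting $K\xx_0$ and $K\bar\xx$ in turn from~\eqref{eq:normal} gives $K(\xx^*-\xx_0)=A^\top\yy$ and $K(\xx^*-\bar\xx)=\uu$. Therefore
\begin{equation}\label{eq:parts}
\xx[t]-\xx^*=-Q^tK^{-1}A^\top\yy,\qquad \xx^*-\bar\xx=K^{-1}\uu.
\end{equation}
By~\eqref{eq:moments} and $\gamma\nu^2=\sigma^2$,
\begin{equation}\label{eq:cov}
\E[\uu\yy^\top]=(\sigma^2-\gamma\nu^2)A^\top=0,\qquad
\E[\uu\uu^\top]=\sigma^2L+\gamma^2\nu^2I=\sigma^2K.
\end{equation}
By the first identity, the two vectors in~\eqref{eq:parts} have zero expected inner product, so their mean squares add. By the second, $\E\|K^{-1}\uu\|^2=\sigma^2\tr K^{-1}$.
\end{proof}

We can now prove the main result. Let $\xi_0,\dots,\xi_{N-1}$ be the eigenvalues of $Q$.

\begin{theorem}[Monotonicity of $H_t$]\label{thm:main}
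Under Assumption~\ref{ass}, the sequence $H_t$ converges to
$$H_\infty=\frac{\sigma^2}N\tr K^{-1}=\frac{\tau\sigma^2}N\sum_{i=0}^{N-1}\frac1{1-\xi_i},$$
and for every $t$
\begin{equation}\label{eq:main}
0\le H_{t+1}-H_\infty\le\rho^2(H_t-H_\infty).
\end{equation}
The sequence is strictly decreasing, unless $\G$ is complete and $\tau=1/(N+\gamma)$. In that case $H_0>H_1=H_2=\dots=H_\infty$.
\end{theorem}
\begin{proof}
The two expressions for $H_\infty$ agree because $\tau K=I-Q$. Proposition~\ref{prop:split} reads $H_t-H_\infty=\frac1N\E\|\xx[t]-\xx^*\|^2$, so Proposition~\ref{prop:contraction} gives~\eqref{eq:main}. As $\rho<1$, it follows that $H_t\to H_\infty$, and that $H_{t+1}<H_t$ whenever $H_t\ne H_\infty$.

It remains to find when $H_t=H_\infty$. The matrix $\E[\yy\yy^\top]=\nu^2AA^\top+\sigma^2I$ is positive definite and $K$ commutes with $Q$, so by~\eqref{eq:parts} this happens exactly when $Q^tA^\top=0$. This is false for $t=0$. For $t\ge1$ it is equivalent to $QA^\top=0$, because $Q$ is symmetric. Now $QA^\top=0$ says that adjacent nodes index equal columns of $Q$. By connectedness and symmetry, it holds exactly when all entries of $Q$ are equal. These entries are $\tau$ on edges, $0$ on non-edges, and $1-\tau(d_i+\gamma)$ on the diagonal. They are all equal if and only if $\G$ is complete and $\tau=1/(N+\gamma)$.
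\end{proof}

\begin{remark}[The exceptional case]
The exception is allowed by Assumption~\ref{ass}. For instance, a single edge with $\sigma=\nu=1$ and $\tau=1/3$ has $H_0=1$ and $H_t=2/3$ for all $t\ge1$. The proof in~\cite{RFF13} mentions that eigenvalues of $Q$ may vanish, but the statement there omits this case.
\end{remark}

\subsection{Near-optimal stopping time}
For $\eps>0$, let $t^*_\eps=\min\{t: H_t<(1+\eps)H_\infty\}$. In view of~\eqref{eq:main}, bounding this time only requires comparing $H_0$ with $H_\infty$.

\begin{proposition}[Universal bound on stopping time]\label{prop:time}
Under Assumption~\ref{ass}, for every $t$,
\begin{equation}\label{eq:ratio}
H_t\le\big(1+(\alpha-1)\rho^{2t}\big)H_\infty.
\end{equation}
Consequently
$$t^*_\eps\le\frac\alpha2\log\frac{2\alpha}\eps\qquad\text{for }0<\eps\le2\alpha,$$
and $t^*_\eps=0$ for $\eps>2\alpha$.
\end{proposition}
\begin{proof}
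We have $\tr K\le N(\degmax+\gamma)\le N/\tau$, and $\tr K\cdot\tr K^{-1}\ge N^2$ by the Cauchy--Schwarz inequality. Thus $H_\infty\ge\tau\sigma^2$, so that $H_0=\nu^2\le\alpha H_\infty$. Iterating~\eqref{eq:main} now gives~\eqref{eq:ratio}, whose case $t=0$ settles $\eps>2\alpha$.

For $\eps\le2\alpha$, let $T=\frac\alpha2\log\frac{2\alpha}\eps\ge0$ and $t=\lfloor T\rfloor$. The inequality $s\le e^{s-1}$ gives $\rho\le e^{-1/\alpha}$ and $2\rho\le e^{2\rho-1}$. Since $\alpha-1=\alpha\rho$ and $t>T-1$,
$$(\alpha-1)\rho^{2t}\le\alpha\rho\,e^{-2(T-1)/\alpha}=\frac\eps2\,\rho\,e^{2-2\rho}\le\frac e4\,\eps<\eps.$$
By~\eqref{eq:ratio}, $t^*_\eps\le t\le T$.
\end{proof}

\section{Comparison with~\cite{RFF13} and~\cite{SS25}}\label{sect:comparison}
The proof in~\cite{RFF13} separates the error into the contributions of the prior error $\zz$ and of the noise $\nn$. Both depend on time, and they compete: the iteration forgets the prior error while it absorbs noise. To decide the balance, that proof solves the recursion, expands the covariance into a double sum of powers of $Q$, sums the series and diagonalizes. It then finds the sign of the quadratic $\alpha\xi^2+\xi+1-\alpha$ on the spectrum of $Q$. The stopping time takes a second estimate of the spectral formula.

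The analysis in~\cite{SS25} also separates bias from variance, and rests on the eigenvalues of their sum. Its monotonicity theorem~\cite[Theorem~2.5(a)]{SS25} covers all penalties $\gamma\ge\sigma^2/\nu^2$, which ours does not. In our notation it is stated for $\tau\le1/\|K\|$, a smaller range than that of Assumption~\ref{ass}.

The present proof uses the uncorrelated pair $(\yy,\uu)$ in place of $(\zz,\nn)$. Only one of the two contributions then depends on time, so there is no balance to decide. The whole transient computation is replaced by the two identities~\eqref{eq:cov}, in which neither $t$ nor $\tau$ appears. The first of them also explains the choice of the penalty, since it holds only for $\gamma=\sigma^2/\nu^2$.

The closed formula for $H_t$ is no longer needed, but it is easily recovered. At $t=0$ the uncorrelated vectors in~\eqref{eq:parts} sum to $-\zz$, so $\xx_0-\xx^*$ has covariance $\nu^2I-\sigma^2K^{-1}$. Proposition~\ref{prop:split} then gives
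$$H_t=H_\infty+\frac1N\tr\big[Q^{2t}(\nu^2I-\sigma^2K^{-1})\big],$$
which is~\cite[Proposition~2]{RFF13}.

\section{Conclusion}\label{sect:conclusion}
When the penalty equals the ratio of the two variances, the mean square estimation error of algorithm~\eqref{eq:algo} is a constant plus its mean square optimization error. Under Assumption~\ref{ass}, the latter contracts by the factor $(1-\tau\gamma)^2$ at every step, and starts from at most $\alpha-1$ times the constant. Neither number involves the graph, except through the restriction on $\tau$. Since information travels one edge per step, near-optimal mean square performance needs only the data within a radius determined by $\tau\gamma$ and $\eps$. This is the limit on cooperation found in~\cite{RFF13}.

\end{document}
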